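# Reducing Crossed Arrays of Cox Processes with Smooth Main Effects to Independent Replicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Event times of $n$ accounts on $m$ days are often modeled by Cox processes whose log-intensity is the sum of an account curve, a day curve and a residual curve. The shared curves make the observed patterns dependent. We show that this dependence can be removed by thinning and shuffling. We assume independent, identically distributed residual intensities with bounded moments of all orders, $\beta$-Hölder account and day effects with subpolynomial bounds, and $nm\le\min(n,m)^{s_0}$ for some $s_0<4\beta$. For $n=m$, this requires $\beta>1/2$. Up to a vanishing total variation error, our procedure returns a two-way layout whose blocks contain independent, identically distributed Cox processes driven by the true residual law. If the effects satisfy a moment condition, met by Gaussian curves with $\beta$-Hölder paths, only a vanishing fraction of the events is deleted, while the number of blocks grows arbitrarily slowly. For bounded effects and any bounded loss, the local minimax risk for the residual law lies between those of two such layouts with a bounded number of nuisance functions. Neither Gaussianity nor smoothness of the residuals is needed. For $n=m$ and $\beta<1/4$, no procedure extracts a positive proportion of $nm$ replicates.

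**Keywords:** Cox Process, Crossed Effects, Incidental Parameters, Multi-level Analysis, Random Thinning

## 1. Introduction

Xu et al. (2020) analyze the trading times of 157,203 accounts on 672 days. They treat each account-day as a Cox process and divide its log-intensity into account, day and account-day components. Any two patterns in the same row or column of this array are dependent. Functional data methods for point processes, in contrast, are mostly built for independent replicates, and Xu et al. leave open whether those methods can be carried over. They develop moment estimators that rely on all three components being Gaussian. At the account-day level they report no standard errors and have no direct cross-validation criterion.

Our goal is to settle this question for all methods at once, by transforming the data into independent replicates at each level. Any test, confidence set, likelihood or posterior designed for such replicates can then be applied to the transformed data, and keeps its probability guarantees.

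The difficulty lies at the account-day level. It is natural to estimate the account and day curves and delete events so as to cancel them. However, a $\beta$-smooth account curve is estimated with error of order $m^{-\beta/(2\beta+1)}$. The square of this error acts as spurious residual variance, while $nm$ replicates can detect a change of order $(nm)^{-1/2}$. This is the incidental parameter problem of Neyman and Scott (1948), with $n+m$ unknown functions.

We use three devices. First, a small part of the array is converted into independent Poisson processes for each account and each day. These give many independent, nearly unbiased estimates of each reciprocal curve. Second, different events of one account-day are thinned using different estimates, so that the estimation errors are never squared. Third, similar account-days are shuffled. The remaining dependence is then undetectable, apart from one baseline function for each group of accounts or days.

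The main result, Theorem 2, holds under the independence, moment, smoothness and growth conditions C1–C3 of Section 4. It says that the output is, in total variation, a replicated two-way layout. Under a moment condition on the effects, almost all events can be kept (Corollary 1). For bounded effects, a converse simulation brackets the local minimax risk of every bounded loss (Theorem 3). The results are asymptotic, and we make no claim about finite-sample performance.

### 1.1 Literature review

Wu et al. (2013) and Gervini (2016) study independently replicated point processes, and Di et al. (2009) study multi-level curves that are observed directly. Xu et al. (2020) estimate the account-day covariance function at the rate $(n^{-1/2}+m^{-1/2})h^{-2}$ with bandwidth $h$. Their estimator cancels row and column effects in a ratio of second moments. Our procedure performs a similar cancellation for the whole distribution.

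Two-way fixed effects have been handled by bias correction (Fernández-Val and Weidner, 2016) and by differencing (Jochmans, 2017). Bonhomme et al. (2024) construct estimating equations that are orthogonal to the effects to any given order. These methods concern finite-dimensional targets and effects. Closest in spirit is the grouping method of Bonhomme et al. (2022), which replaces individual effects by a few types and incurs both an approximation error and an incidental parameter bias. In our setting, thinning makes the grouped model correctly specified, although the effects are functions and the residual law is unrestricted apart from moments. We know of no earlier reduction of this kind for crossed data.

Several ingredients are borrowed. Thinning by a reciprocal intensity is used for residual analysis by Schoenberg (2003). Producing a prescribed probability from independent coins is the idea of the Bernoulli factory (Keane and O'Brien, 1994). Our shuffling steps use a theorem of Han and Niles-Weed (2024). The bound on a conditional mean in Appendix C follows the information argument of Russo and Zou (2016). Comparing experiments by randomization is due to Le Cam (1986), and Appendix E uses the second moment method for mixtures (Ingster and Suslina, 2003).

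### 1.2 Organization of the paper

Section 2 describes the model and the procedure, and Section 3 covers bivariate processes. Section 4 states the theoretical results. The proofs are in the appendices.

## 2. Reduction for Univariate Cox Processes

### 2.1 Model formulation

Let $N_{ij}$ be the pattern of event times in $[0,1]$ for account $i\le n$ on day $j\le m$. We call $(i,j)$ a cell. Given the latent curves, the $N_{ij}$ are independent Poisson processes with intensities

$$
\lambda_{ij}(t)=\lambda_0(t)\exp[X_i(t)+Y_j(t)+Z_{ij}(t)]=a_i(t)\,b_j(t)\,W_{ij}(t).\tag{1}
$$

Here $W_{ij}=e^{Z_{ij}}/\mathbb E e^{Z_{ij}}$, $a_i=\lambda_0e^{X_i}\mathbb E e^{Z_{ij}}$ and $b_j=e^{Y_j}$. We take the last expression in (1) as the model. The $W_{ij}$ are independent copies of a nonnegative measurable process $W$ with law $H$, and are independent of the effects $a_i,b_j$. We condition on the effects, so trends and dependence among accounts or days are allowed.

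Write $\mathrm{Cox}(f,H)$ for the law of the Cox process with intensity $fW$. Write $|f|_\gamma$ for the Hölder norm of order $\gamma$, which involves derivatives of order less than $\gamma$, and $|f|_0$ for the supremum norm. The procedure has two tuning exponents $\alpha$ and $\delta$, and we put

$$
\nu=nm,\qquad K=\lceil\nu^\delta\rceil,\qquad d=\lceil\nu^\alpha\rceil,\qquad d_n=\lceil n^\alpha\rceil,\qquad d_m=\lceil m^\alpha\rceil .
$$

### 2.2 Estimating a reciprocal intensity

Let $\beta$ be the smoothness of the effects and $k_\beta=\lceil\beta\rceil$. For each $l=0,\dots,d$, choose $2k_\beta$ consecutive points of the grid $\{0,1/d,\dots,1\}$ that include $l/d$. Call the left half $x$-nodes and the right half $y$-nodes. For a function $g(x,y)$, let $P_lg$ be the polynomial of degree less than $k_\beta$ in each variable that interpolates $g$ at these pairs of nodes. Fix a smooth function $\chi$, supported in $(-1,1)$, whose integer translates sum to one. Identifying a pair $x<y$ with the interval $B=[x,y)$, define

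$$
S_dg(t)=\sum_{l=0}^d\chi(dt-l)\,(P_lg)(t,t)=\sum_Bw_B(t)\,g(B).\tag{2}
$$

For a point pattern $\Pi$ with mean intensity $Lf$, we estimate $1/f$ by

$$
U_d(\Pi,L)=\sum_Bw_B\,\frac{L|B|}{\Pi(B)+1}.
$$

The denominator is chosen because a Poisson variable $P$ with mean $\Lambda$ satisfies $\mathbb E[\Lambda/(P+1)]=1-e^{-\Lambda}$.

### 2.3 Separating the account and day levels

Reserve a set $I_0$ of $n_0=\lceil n/K\rceil$ accounts and a set $J_0$ of $m_0=\lceil m/K\rceil$ days. Only the products $a_ib_j$ are identified, so we normalize the effects as

$$
a_i^\circ=a_i\bar b,\qquad b_j^\circ=b_j/\bar b,\qquad \bar b=m_0^{-1}\sum_{j\in J_0}b_j .
$$

**Step 1.** From the pilot block $I_0\times J_0$, estimate $1/a_i^\circ$ for $i\in I_0$ and $1/b_j^\circ$ for $j\in J_0$ by

$$
u_i=U_{d_m}\Big(\sum_{j\in J_0}N_{ij},\,m_0\Big),\qquad
v_j=\frac{U_{d_n}\big(\sum_{i\in I_0}N_{ij},\,n_0\big)}{U_{d_n}\big(\sum_{I_0\times J_0}N_{ij'},\,n_0m_0\big)} .
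$$

**Step 2.** For each $i\notin I_0$, sample a Poisson$(m_0/2)$ number of days from $J_0$ without replacement. From each sampled pattern $N_{ij}$ take at most one event, the event at $t$ being taken with probability $v_j(t)/K^2$. Allocate the chosen events independently and uniformly to $K+1$ folds $\Pi_{i0},\dots,\Pi_{iK}$. For each $j\notin J_0$, construct $\Pi'_{j0},\dots,\Pi'_{jK}$ symmetrically from the accounts in $I_0$ and the weights $u_i$. Set

$$
L_X=\frac{m_0}{2K^2(K+1)},\qquad L_Y=\frac{n_0}{2K^2(K+1)},\qquad
\hat u_{ik}=U_d(\Pi_{ik},L_X),\qquad \hat v_{jk}=U_d(\Pi'_{jk},L_Y).
$$

### 2.4 Separating the account-day level

**Step 3.** Using only the pilot block and the folds numbered $0$, form at most $K$ disjoint groups $I_r$ of unreserved accounts, each with at least $n/K^2$ members. Give each group a positive function $\theta_r$, called its template, such that

$$
\theta_r\hat u_{i0}\le1-1/K\quad\text{on }[0,1],\qquad i\in I_r.\tag{3}
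$$

Form groups $J_c$ of days, with templates $\vartheta_c$, in the same way. Any rule meeting these requirements is allowed, and ungrouped accounts and days are dropped.

**Step 4.** In each cell $(i,j)\in I_r\times J_c$, give the events distinct labels $k(t)\in\{1,\dots,K\}$ uniformly at random. Independently, give them a second set of distinct labels $k'(t)$. Keep the event at $t$ with probability

$$
\theta_r(t)\,\vartheta_c(t)\,\hat u_{i,k(t)}(t)\,\hat v_{j,k'(t)}(t),\tag{4}
$$

independently across events. List the thinned patterns of each block $I_r\times J_c$ in uniformly random order.

If a step is not well defined, for example because a cell has more than $K$ events, the procedure stops. The proofs show that this has vanishing probability.

**Remark 1** *Apart from the grouping rule, the cost is linear in $nm$ plus the number of events. Each event needs a bounded number of weights $w_B(t)$, and all folds together need $O((n+m)Kd)$ interval counts, which is $o(nm)$ under the conditions of Section 4.*

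## 3. Reduction for Bivariate Cox Processes

Suppose that events have two types, such as purchases and sales. Replace $[0,1]$ by two disjoint copies of itself and apply (2) on each copy. Then $W$ is a pair of processes with an arbitrary joint law. The proofs of Theorems 1–3 and Corollary 1 are unchanged, so the reduction also preserves the dependence between the two types at the account-day level.

## 4. Asymptotic Properties

We let $\nu\to\infty$ under the following conditions.

[C1] $\mathbb EW(t)=1$ for all $t$, and $\sup_t\mathbb EW(t)^k\le\mu_k<\infty$ for every integer $k\ge2$.

[C2] For all $i$ and $j$, $|a_i|_\beta+|1/a_i|_0\le M$ and $|b_j|_\beta+|1/b_j|_0\le M$, where $M=\nu^{o(1)}$.

[C3] $nm\le\min(n,m)^{s_0}$ for some $s_0<4\beta$.

Condition C1 holds when $Z_{ij}$ is Gaussian with bounded variance, however rough its paths. Condition C2 allows the slowly growing maxima of Gaussian effects. Condition C3 forces $\beta>1/2$, so it excludes account or day curves as rough as Brownian motion. For Lipschitz effects it allows $m\le n\le m^{3-\varepsilon}$. The dimensions of the trading data satisfy $nm\approx m^{2.84}$.

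Fix $\gamma\in(0,\beta)$ and choose

$$
\frac1{4\beta}<\alpha<\min\Big\{\frac1{s_0},\frac1{2\beta+1}\Big\},\qquad 0<\delta\le\delta_0,\tag{5}
$$

where $\delta_0>0$ depends only on $(\beta,\gamma,s_0,\alpha)$ and is specified in Appendix A. We say that a property holds *asymptotically in total variation* if the joint law of the objects concerned is within total variation distance $o(1)$ of a law having that property. In Theorems 1–3, convergence is uniform over all $(a,b,H)$ satisfying C1–C3 with given bounds.

### 4.1 The account and day levels

**Theorem 1** *Under C1–C3 and (5), there are functions $\kappa_X,\kappa_Y$, determined by the pilot block and its effects, with $|\kappa_X-1|_\gamma+|\kappa_Y-1|_\gamma=o_p(1)$, for which the following holds asymptotically in total variation. Given the pilot block, all folds $\Pi_{ik}$ and $\Pi'_{jk}$ are independent Poisson processes, with intensities $L_X\kappa_Xa_i^\circ$ and $L_Y\kappa_Yb_j^\circ$.*

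The proof is given in Appendix B.

Suppose that the $X_i$ are independent and identically distributed, and independent of the $Y_j$. Given the pilot block and its effects, the $\Pi_{i0}$ are then $(1-o(1))n$ independent replicates of a Cox process driven by $e^{X}$. Their exposure is of order $m\nu^{-4\delta}$, and they carry no contamination from the residuals. The same applies to independent days.

### 4.2 The account-day level

**Theorem 2** *Under C1–C3 and (5), there are random functions $\tilde\theta_r,\tilde\vartheta_c$ with*

$$
\max_r|\tilde\theta_r/\theta_r-1|_\gamma+\max_c|\tilde\vartheta_c/\vartheta_c-1|_\gamma=o_p(1),
$$

*for which the following holds asymptotically in total variation. Given these functions, the pilot block and the folds numbered $0$, all patterns returned by Step 4 are independent, and the $|I_r||J_c|$ patterns of block $(r,c)$ have law*

$$
\mathrm{Cox}(\tilde\theta_r\tilde\vartheta_c,\,H).
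$$

The proof is given in Appendix C.

Each block is thus a sample from the usual single-level model, with an unknown baseline and the true residual law. Any test or confidence set for $H$ that is valid uniformly over baselines near the templates remains asymptotically valid. For example, the split likelihood ratio test of Wasserman et al. (2020), with the baseline maximized out, gives an asymptotically valid test that $Z$ is Gaussian, or Gaussian with at most $p$ principal components.

We next show that almost nothing needs to be deleted. Fix a sequence of positive polynomials that is dense among the positive continuous functions. Use its first $G_\nu\le K$ members as templates. Assign account $i$ to the template that minimizes $|1-\theta_r\hat u_{i0}|_0$ subject to (3), and drop groups that are too small. Treat days likewise.

**Corollary 1** *Assume C1, C3 and (5). Let the effects be random and arbitrarily dependent, and suppose that $|a_i|_\beta+|1/a_i|_0$ and $|b_j|_\beta+|1/b_j|_0$ have moments of every order, bounded uniformly in $i,j,n,m$. Then Theorems 1 and 2 hold conditionally on the effects, with probability tending to one. If $G_\nu\to\infty$, however slowly, the proportions of all cells and of all events retained by Step 4 both tend to one in probability.*

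The proof is given in Appendix D.

By Fernique's theorem, the moment condition holds when $\log(\lambda_0\mathbb Ee^{Z})$ is $\beta$-Hölder and the $X_i$ and the $Y_j$ are, respectively, identically distributed Gaussian processes with $\beta$-Hölder paths.

### 4.3 Consequences for inference

Fix $\varepsilon\in(0,1/8)$ and reference effects $(a^0,b^0)$ that satisfy C2 with a constant $M$. Partition the accounts into groups of sizes $n_r$, with $|a_i^0/\theta_r-1|_0\le\varepsilon$ in group $r$. Partition the days into groups of sizes $m_c$, with $|b_j^0/\vartheta_c-1|_0\le\varepsilon$ in group $c$. By the Arzelà–Ascoli theorem, a bounded number of groups suffices, and we fix such partitions.

Let $\mathcal H$ be any class of laws satisfying C1 with common bounds. Take any decision problem about $H\in\mathcal H$ with loss in $[0,1]$. Both may depend on $n$ and $m$. We compare three minimax risks over randomized rules.

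- $\mathfrak R$ is the risk for the array (1), when the effects are unknown subject to $|a_i/a_i^0-1|_\beta\le\varepsilon$ and $|b_j/b_j^0-1|_\beta\le\varepsilon$.
- $\mathfrak R_+$ is the risk when, for each $(r,c)$, one observes $n_rm_c$ independent patterns from $\mathrm{Cox}\big((1+\varepsilon)^2\theta_r\vartheta_c(1+\psi_r)(1+\psi'_c),H\big)$. The functions $\psi_r,\psi'_c$ are unknown, with $|\cdot|_\beta$-norms at most $\varepsilon$.
- $\mathfrak R_-$ is defined like $\mathfrak R_+$, with $(n_r-2n_0)_+(m_c-2m_0)_+$ patterns, the factor $(1-4\varepsilon)^2$, and $|\cdot|_\gamma$ in place of $|\cdot|_\beta$.

**Theorem 3** *Under C3 and (5), $\ \mathfrak R_+\le\mathfrak R\le\mathfrak R_-+o(1)$.*

The proof is given in Appendix D.

The two bounds involve only independent replicates and a bounded number of nuisance functions. They differ by a factor $1+O(\varepsilon)$ in exposure, by $o(nm)$ patterns, and by an arbitrarily small change of Hölder index. In this sense the $n+m$ unknown curves cost no more than a bounded number of them, whatever the loss.

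As a concrete application, we obtain confidence intervals for the eigenvalues of the covariance function $R_Z$ of a Gaussian $Z$. Take the largest block, with $N_*$ patterns. Let $\hat\rho$ and $\hat\rho_2$ be the orthogonal series estimators of its first and second factorial moment densities. Use piecewise polynomials of degree less than $k_\beta$ in each variable on $\lceil N_*^x\rceil$ equal intervals. Let $(\hat\eta_k,\hat\phi_k)$ be the $k$th eigenpair of $\hat R=\log[\hat\rho_2/(\hat\rho\otimes\hat\rho)]$. Let $\hat\varsigma^2$ be the sample variance, over the patterns $N$ of the block, of

$$
\hat\Psi(N)=\sum_{s\ne t\in N}\frac{\hat\phi_k(s)\hat\phi_k(t)}{\hat\rho_2(s,t)}-2\Big(\int\hat\phi_k\Big)\sum_{t\in N}\frac{\hat\phi_k(t)}{\hat\rho(t)} .
$$

**Corollary 2** *Assume C1–C3 and (5), with $2<\gamma<\beta$ and $1/(2\gamma)<x<1/4$. Let $Z$ be Gaussian with $\beta$-Hölder covariance, whose $k$th eigenvalue $\eta_k$ is positive and simple. Suppose that the templates come from a fixed finite set of positive polynomials, and that $N_*\ge c_0nm$ with probability tending to one, for some $c_0>0$. Then $\hat\varsigma=O_p(1)$ and $\sqrt{N_*}(\hat\eta_k-\eta_k)/\hat\varsigma$ converges in law to a standard normal variable.*

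The proof is given in Appendix D. The resulting intervals have length of order $(nm)^{-1/2}$ and need no distributional model for accounts or days.

### 4.4 Necessity of smoothness

**Theorem 4** *Let $n=m$, $0<\beta<1/4$, $c_0\in(0,1)$ and $N_*=\lceil c_0nm\rceil$. Consider all models (1) with $b_j\equiv1$, $|a_i-1|_\beta\le1/2$, $\mathbb EW\equiv1$ and $|W-1|_\beta\le1/2$ almost surely. No randomized transformation of the array has an output that is, uniformly over these models, within total variation distance $o(1)$ of a mixture of the laws $\mathrm{Cox}(\kappa,H)^{\otimes N_*}$ over baselines $c_0\le\kappa\le1/c_0$.*

The proof is given in Appendix E. For square arrays, the range $1/4\le\beta\le1/2$ remains unresolved.

## Appendix A: Notation and Auxiliary Results

We write $x\lesssim y$ if $x\le K^Cy$ for large $\nu$, where $C$ depends only on $\beta$. Constants, logarithms and powers of $M$ are thereby absorbed. A quantity is *small* if it is $\lesssim\nu^{-c_0}$ for some $c_0>0$ depending only on $(\beta,\gamma,s_0,\alpha)$. Only finitely many such bounds are used, and we choose $\delta_0$ so that each is $o(K^{-2})$. A quantity is *negligible* if it is $O(\nu^{-k})$ for every $k$, and an event is negligible if its probability is.

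By C3 and (5), the quantities

$$
\nu d^{-4\beta},\quad nd_n^{-4\beta},\quad md_m^{-4\beta},\quad \frac d{\min(n,m)},\quad \frac{d^2}\nu,\quad d^{\,1-2\min(\beta,1)},\quad \min(d_n,d_m)^{\gamma-\beta}\tag{6}
$$

are small. Moreover $d^{2\beta+1}\lesssim\nu$, $d_n^{2\beta+1}\lesssim n$ and $d_m^{2\beta+1}\lesssim m$. The normalized effects also satisfy C2, so in Appendices B and C we drop the superscript $\circ$. We write $\|\cdot\|$ for an $L^2$ norm and $\|\cdot\|_p$ for the $p$th moment norm of a random variable.

There are $O(d)$ intervals $B$ in (2), each of length comparable to $1/d$. The weight $w_B$ vanishes at distance greater than $C/d$ from $B$, and $|w_B|_{\gamma'}\le Cd^{\gamma'}$ for $0\le\gamma'\le\beta$. Both the intervals and the supports of the weights have bounded overlap.

For positive $f$, put $g_f(x,y)=1/\int_0^1f(x+z(y-x))\,dz$. Then $g_f(B)=|B|/\int_Bf$ and $g_f(t,t)=1/f(t)$. Also, $|g_f|_\beta$ is bounded by a polynomial in $|f|_\beta+|1/f|_0$.

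**Lemma 1** *For any numbers $\hat g(B)$ and $0\le\gamma'\le\beta$,*

$$
|S_d\hat g-1/f|_{\gamma'}\le Cd^{\gamma'}\Big\{\max_B|\hat g(B)-g_f(B)|+d^{-\beta}|g_f|_\beta\Big\}.
$$

*Proof.* The first term bounds $S_d(\hat g-g_f)$ by the properties of the weights. To bound $e=S_dg_f-1/f$ within distance $1/d$ of a point $t_0$, subtract from $g_f$ its Taylor polynomial of degree $k_\beta-1$ at $(t_0,t_0)$. The operator $S_d$ reproduces this polynomial on the diagonal, and the remainder is at most $Cd^{-\beta}|g_f|_\beta$ at all relevant nodes. Hence $|e^{(l)}|\le Cd^{l-\beta}|g_f|_\beta$ for $l<k_\beta$, and the local Hölder seminorm of order $\beta$ is at most $C|g_f|_\beta$. Interpolating between these bounds gives the claim. ∎

**Lemma 2** *Let $P_1,\dots,P_q$ have densities in $[1-\varrho,1+\varrho]$ with respect to a common probability measure, where $\varrho\le1/4$. Draw independently from each, and list the draws in uniformly random order. The $\chi^2$ divergence of the law of this list from $(q^{-1}\sum_lP_l)^{\otimes q}$ is at most $C\varrho^4$, with $C$ absolute.*

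*Proof.* Han and Niles-Weed (2024, Theorem 1.2) bound this divergence by $10\sum_{l=2}^q\mathsf C^l$, where the $\chi^2$ capacity $\mathsf C$ is at most $\max_{l,l'}\chi^2(P_l\|P_{l'})$. Here that maximum is at most $16\varrho^2/3\le1/3$. ∎

## Appendix B: Proof of Theorem 1

By C1 and Hölder's inequality, the $k$th factorial moment of $N_{ij}(B)$ is at most $\mu_k(M^2|B|)^k$, with $\mu_1=1$. Thus $\mathbb EN_{ij}(B)^k\le C_kM^{2k}|B|$. In particular, the event that some cell has more than $K$ events is negligible.

By Rosenthal's inequality, a sum of $q$ such counts with $q|B|\ge1$ has centered $k$th moment norm at most $C_kM^2(q|B|)^{1/2}$. Its mean is at least $q|B|/M^2$. Outside a negligible event, every count used in Step 1 therefore has relative error at most $K(q|B|)^{-1/2}$. Since $(d_n/n)^{1/2}\lesssim d_n^{-\beta}$, Lemma 1 applied to the numerator and denominator of $v_j$ gives

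$$
|b_jv_j-1|_{\gamma'}\lesssim d_n^{\gamma'-\beta},\qquad j\in J_0,\quad 0\le\gamma'\le\beta.\tag{7}
$$

The same bound holds for $a_iu_i-1$ with $d_m$ in place of $d_n$. Condition on a pilot block for which these bounds hold, and put

$$
\kappa_X=m_0^{-1}\sum_{j\in J_0}b_jv_j,\qquad \kappa_Y=n_0^{-1}\sum_{i\in I_0}a_iu_i .
$$

Then $|\kappa_X-1|_\gamma$ is small, $|\kappa_X|_\beta\lesssim1$ and $0<v_j\le K$. The analogous statements hold for $\kappa_Y$ and $u_i$.

For $i\notin I_0$ and $j\in J_0$, let $P_{ij}$ be the law on $[0,1]\cup\{\emptyset\}$ with density $a_ib_jv_j/K^2$ on $[0,1]$. Its mass on $[0,1]$ is at most $1/2$. By Campbell's formula, the event chosen from $N_{ij}$ has law $P_{ij}$ up to a total variation error of at most $\mathbb E[\#N_{ij};\#N_{ij}>K]$, which is negligible. We may therefore replace the chosen events by independent draws from the $P_{ij}$.

For fixed $i$, (7) shows that the $P_{ij}$ have densities within $1\pm\varrho$ of their average, with $\varrho\lesssim d_n^{-\beta}$. Apply Lemma 2 to the $m_0$ draws of each account. Accounts are independent, so the total $\chi^2$ divergence from independent sampling of the averages is at most $(1+C\varrho^4)^n-1$. This is small by (6).

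Step 2 takes the first Poisson$(m_0/2)$ entries of the shuffled list, and this number exceeds $m_0$ only on a negligible event. A Poisson number of independent draws from the average law forms a Poisson process with intensity $m_0\kappa_Xa_i/(2K^2)$. Random allocation splits it into independent Poisson folds. The days are treated in the same way, using a disjoint set of cells. ∎

## Appendix C: Proof of Theorem 2

The cells used in Step 4 are independent of those used earlier. By Appendix B, we may therefore condition on a pilot block satisfying (7) and its analogue, and take the folds to be exactly Poisson. We give the formulas for accounts and use primes for days.

### C.1 Errors of the reciprocal estimates

Put $f_i=\kappa_Xa_i$ and $\tau=(d/m)^{1/2}$. The count $\Pi_{ik}(B)$ is Poisson with a mean $\Lambda$ satisfying $m/d\lesssim\Lambda\lesssim m/d$, and

$$
\frac{L_X|B|}{\Pi_{ik}(B)+1}=g_{f_i}(B)\,\frac{\Lambda}{\Pi_{ik}(B)+1}.
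$$

The last ratio has mean $1-e^{-\Lambda}$ and lies within $1\pm K\Lambda^{-1/2}$ outside a negligible event. For the analysis, clip it to that range. This changes the procedure only on a negligible event, and changes the mean by a negligible amount. Lemma 1 now gives

$$
f_i\hat u_{ik}=1+e_i+\xi_{ik},\qquad \xi_{ik}=f_i\sum_Bw_B\zeta_{ikB},\qquad |e_i|_{\gamma'}\lesssim d^{\gamma'-\beta}\quad(0\le\gamma'\le\beta).\tag{8}
$$

Here $e_i$ is deterministic. The $\zeta_{ikB}$ are centered, satisfy $|\zeta_{ikB}|\lesssim\tau$, and are independent across accounts, folds and disjoint intervals.

The intervals split into a bounded number of classes of disjoint intervals. Also $\sum_B(\int f_iw_Bg)^2\lesssim\|g\|^2/d$ for $g\in L^2[0,1]$. Hoeffding's inequality, applied within each class, gives

$$
\Big\|\int\xi_{ik}\,g\Big\|_p\lesssim(p/m)^{1/2}\|g\|,\qquad p\ge2.\tag{9}
$$

By (8), $\hat u_{ik}/\hat u_{i0}=1+o(1/K)$ uniformly. With (3), this shows that (4) is a probability and that $\theta_r\le2f_i$ for $i\in I_r$. From now on we also condition on the folds numbered $0$, which fixes the groups and templates.

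### C.2 Representation by random signs

Let $\Theta=K^{1/2}$. Generate $N_{ij}$ by thinning a pattern $\Xi_{ij}\sim\mathrm{Cox}(\Theta,H)$ with retention probability $a_ib_j/\Theta$. The $\Xi_{ij}$ are independent and identically distributed. Replace $\Xi_{ij}$ by the empty pattern if it has more than $K$ points. This is a negligible modification, which we undo at the end.

We may assign the labels to the points of $\Xi_{ij}$, since a restriction of a uniform injection is uniform. A point $t$ with labels $k,k'$ survives both thinnings with probability

$$
\frac{4\theta_r\vartheta_c}{\Theta\kappa_X\kappa_Y}\cdot\frac{1+e_i+\xi_{ik}}2\cdot\frac{1+e'_j+\xi'_{jk'}}2,\tag{10}
$$

evaluated at $t$. The first factor is at most $16M^2/\Theta\le1$.

Attach to each point independent signs $\sigma_t,\sigma'_t\in\{-1,1\}$, with means $e_i(t)+\xi_{ik}(t)$ and $e_j'(t)+\xi'_{jk'}(t)$. The thinned pattern is obtained by keeping the points whose two signs are positive, and then thinning by the first factor in (10). This last operation is the same throughout a block. It therefore suffices to study the triples $(\Xi,\sigma,\sigma')$, with the labels unobserved.

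Given the folds, the triples are independent. Relative to the law with fair signs, the triple of cell $(i,j)$ has density $\ell_i(\Xi,\sigma)\,\ell'_j(\Xi,\sigma')$, where

$$
\ell_i=\mathbb E_{\rm labels}\prod_{t\in\Xi}\big[1+\sigma_te_i(t)+\sigma_t\xi_{i,k(t)}(t)\big].
$$

The product form holds because the two labelings are independent. Since $\#\Xi\le K$, the supremum of $|\ell_i\ell_j'-1|$ is small. Apply Lemma 2 to each of the at most $K^2$ blocks. At a total variation cost of $o(1)$, each shuffled block becomes an independent sample from the density

$$
q_r(\Xi,\sigma)\,q'_c(\Xi,\sigma'),\qquad q_r=|I_r|^{-1}\sum_{i\in I_r}\ell_i,\qquad q'_c=|J_c|^{-1}\sum_{j\in J_c}\ell'_j .
$$

### C.3 Removing the remaining dependence

Let $\mathbb P_0$ be the law of $\omega=(\Xi,\sigma)$ with fair signs. For a function $\psi$, put $h_\psi=\prod_{t\in\Xi}[1+\sigma_t\psi(t)]$. Under this density the signs are independent with means $\psi(t)$.

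**Lemma 3** *Fix a group $I_r$ and write $q=q_r$. There is a function $\psi$, determined by the folds of this group, with $|\psi|_\gamma\lesssim d^{\gamma-\beta}$ outside a negligible event, and with the following property. Let $\omega_1,\dots,\omega_\nu$ be drawn independently from $q$, given the folds. Then the law of $(\psi,\omega_1,\dots,\omega_\nu)$ is at small total variation distance from the law obtained by drawing them from $h_\psi$.*

*Proof.* Write $n'=|I_r|\ge n/K^2$. Sums over $i$ run over $I_r$, and sums over $k$ over $1,\dots,K$. Norms and inner products of functions of $\omega$ are those of $L^2(\mathbb P_0)$.

*(i) The function $\psi$.* Let $x_B$ be the left endpoint of $B$. Put

$$
z_B=\frac1{n'K}\sum_{i,k}f_i(x_B)\zeta_{ikB},\qquad \psi=\frac1{n'}\sum_ie_i+\sum_B\tilde z_Bw_B,
$$

where $\tilde z_B$ is $z_B$ rounded to a multiple of $1/\nu$. Then $\psi$ takes values in a deterministic finite set $\mathcal S$ with $\log|\mathcal S|\lesssim d$. Its supremum norm is always small, so $h_\psi\ge1/2$.

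By Hoeffding's inequality, $\max_B|\tilde z_B|\lesssim(d/\nu)^{1/2}\lesssim d^{-\beta}$ outside a negligible event. Outside that event, $|\psi|_{\gamma'}\lesssim d^{\gamma'-\beta}$ for $\gamma'\in\{0,\gamma\}$.

*(ii) Terms with at most one noise factor.* Expand the product defining $\ell_i$. Let $\Delta_i$ collect the terms containing at least two factors $\xi$, and set $\Delta=n'^{-1}\sum_i\Delta_i$. Each label is uniformly distributed, so with $\bar\xi_i=K^{-1}\sum_k\xi_{ik}$,

$$
\ell_i-\Delta_i=\prod_t[1+\sigma_te_i(t)]+\sum_t\sigma_t\bar\xi_i(t)\prod_{u\ne t}[1+\sigma_ue_i(u)].
$$

Compare this with $h_\psi$, which equals $1+\sum_t\sigma_t\psi(t)$ up to an error $\lesssim|\psi|_0^2$. We obtain $q-h_\psi=\Delta+\Gamma$, where $\Gamma=n'^{-1}\sum_i\Gamma_i+\Gamma_*$ with $|\Gamma_*|\lesssim d^{-2\beta}+|\psi|_0^2+1/\nu$, and

$$
\Gamma_i=\sum_t\sigma_t\bar\xi_i(t)\Big\{\prod_{u\ne t}[1+\sigma_ue_i(u)]-1\Big\}
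+\sum_t\frac{\sigma_t}K\sum_{k,B}[f_i(t)-f_i(x_B)]\,w_B(t)\,\zeta_{ikB}.
$$

The $\Gamma_i$ are independent and centered, and $|\Gamma_i|\lesssim\tau d^{-\min(\beta,1)}$. Therefore

$$
\nu\,\mathbb E\|\Gamma\|^2\lesssim d^{\,1-2\min(\beta,1)}+\nu d^{-4\beta}+1/\nu,\tag{11}
$$

which is small.

*(iii) Terms with at least two noise factors.* Group these terms by the first two points $s<t$ that carry a factor $\xi$. This gives

$$
\Delta_i=\mathbb E_{\rm labels}\sum_{s<t}\xi_{i,k(s)}(s)\,\xi_{i,k(t)}(t)\,D_{s,t},
$$

where

$$
D_{s,t}=\sigma_s\sigma_t\prod_{u<t,\,u\ne s}[1+\sigma_ue_i(u)]\prod_{u>t}[1+\sigma_ue_i(u)+\sigma_u\xi_{i,k(u)}(u)].
$$

We have $|D_{s,t}|\le2$. Because the labels are distinct, $D_{s,t}$ does not involve the folds $k(s)$ and $k(t)$.

Fix $F$ with $\|F\|=1$, and labels $k\ne k'$. Consider the linear functional

$$
g\mapsto\mathbb E_{\mathbb P_0}\mathbb E_{\rm labels}\Big[F\sum_{s<t}g(s,t)\,D_{s,t}\,1\{k(s)=k,\ k(t)=k'\}\Big].
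$$

The second factorial moment density of $\Xi$ is at most $\mu_2\Theta^2$, and $\Xi$ has at most $K^2$ pairs of points. By the Cauchy–Schwarz inequality, the functional has norm at most $2K\mu_2^{1/2}\Theta$ on $L^2([0,1]^2)$. It is thus represented by a kernel $G_{kk'}$ with $\|G_{kk'}\|\lesssim1$, independent of the folds $k$ and $k'$, and

$$
\langle\Delta_i,F\rangle=\sum_{k\ne k'}\iint\xi_{ik}(s)\,\xi_{ik'}(t)\,G_{kk'}(s,t)\,ds\,dt .
$$

This variable is centered. Apply (9) to $\xi_{ik}$, conditionally on the other folds. Then apply Minkowski's inequality in $L^{p/2}$, and (9) to $\xi_{ik'}$. The result is $\|\langle\Delta_i,F\rangle\|_p\lesssim p/m$ for all $p\ge2$. Bernstein's inequality for independent sub-exponential variables now yields

$$
\|\langle\Delta,F\rangle\|_p\lesssim\frac1m\Big(\sqrt{\frac pn}+\frac pn\Big),\qquad p\ge2,\tag{12}
$$

uniformly in $F$.

*(iv) What earlier draws reveal about the folds.* Fix $l<\nu$ and let $V_l=(\psi,\omega_1,\dots,\omega_l)$. Let $\pi$ be the density of the conditional law of the folds given $V_l$, relative to their marginal law. We claim that $\pi\le e^p$ at the realized folds, outside a negligible event, for a deterministic $p$ with $2\le p\lesssim d$.

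Put $\bar q=\mathbb Eq\ge1/2$. Let $\mathsf f$ be the marginal density of $V_l$, and let $\mathsf r=|\mathcal S|^{-1}\prod_{l'\le l}\bar q(\omega_{l'})$, which is another probability density for $V_l$. At the realized values,

$$
\pi=|\mathcal S|\cdot\frac{\mathsf r(V_l)}{\mathsf f(V_l)}\cdot\prod_{l'\le l}\frac{q(\omega_{l'})}{\bar q(\omega_{l'})}.
$$

The middle factor has mean at most one. Given the folds, the last factor has mean $[1+\chi^2(q\|\bar q)]^l\le\exp(2\nu\|q-\bar q\|^2)$.

Now $q-\bar q$ is an average of $n'$ independent centered elements of norm $\lesssim\tau$. By McDiarmid's inequality, $\nu\|q-\bar q\|^2\lesssim\nu\tau^2/n=d$ outside a negligible event. Markov's inequality at level $e^d$, applied to both factors, proves the claim.

For a fixed value of $V_l$, integrate against the marginal law of the folds:

$$
\langle\mathbb E[\Delta\mid V_l],F\rangle=\int\langle\Delta,F\rangle\,\pi .
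$$

Since $\pi$ integrates to one, $\|\pi1\{\pi\le e^p\}\|_{p/(p-1)}\le e$. By Hölder's inequality, the region $\{\pi\le e^p\}$ contributes at most $e\|\langle\Delta,F\rangle\|_p$. As $|\Delta|\le1$, its complement contributes at most $\mathbb P(\pi>e^p\mid V_l)$. Taking the supremum over $F$ and using (12), we get

$$
\nu\,\mathbb E\big\|\mathbb E[\Delta\mid V_l]\big\|^2\lesssim\frac\nu{m^2}\Big(\frac dn+\frac{d^2}{n^2}\Big)=\frac dm+\frac{d^2}\nu.\tag{13}
$$

*(v) Conclusion.* Given $V_l$, the next draw has density $\mathbb E[q\mid V_l]$ under the first law and $h_\psi$ under the second. The marginal law of $\psi$ is the same under both. Use the chain rule, the inequality $\mathrm{KL}\le\chi^2$, and $h_\psi\ge1/2$. The Kullback–Leibler divergence between the two laws is then at most

$$
2\sum_{l<\nu}\mathbb E\big\|\mathbb E[q-h_\psi\mid V_l]\big\|^2\le4\sum_{l<\nu}\mathbb E\big\|\mathbb E[\Delta\mid V_l]\big\|^2+4\nu\,\mathbb E\|\Gamma\|^2 .
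$$

This is small by (6), (11) and (13). Pinsker's inequality completes the proof. ∎

### C.4 Completion of the proof

After Section C.2, the pairs $(\Xi,\sigma)$ in the blocks $(r,\cdot)$ are at most $\nu$ independent draws from $q_r$. Given these pairs, the signs $\sigma'$ and all other blocks can be generated without using the folds of $I_r$. By Lemma 3, we may replace $q_r$ by $h_{\psi_r}$ at a small cost in total variation, while keeping $\psi_r$ in the joint law.

Do this successively for the at most $2K$ groups of accounts and days. The total cost is $o(1)$. In the resulting law, given all $\psi_r$ and $\psi'_c$, the triples are independent, and their signs are independent with means $\psi_r(t)$ and $\psi_c'(t)$.

Undo the truncation of $\Xi$. By (10), each pattern of block $(r,c)$ is an independent thinning of $\mathrm{Cox}(\Theta,H)$ with retention probability $\tilde\theta_r\tilde\vartheta_c/\Theta$, where

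$$
\tilde\theta_r=\theta_r(1+\psi_r)/\kappa_X,\qquad \tilde\vartheta_c=\vartheta_c(1+\psi_c')/\kappa_Y .
$$

Its law is $\mathrm{Cox}(\tilde\theta_r\tilde\vartheta_c,H)$. The Hölder bounds follow from (7) and Lemma 3. ∎

## Appendix D: Proofs of Corollary 1, Theorem 3 and Corollary 2

**Proof of Corollary 1.** By Markov's inequality, the largest of the $n+m$ norms exceeds any fixed positive power of $\nu$ with vanishing probability. A diagonal argument gives $M=\nu^{o(1)}$ for which C2 holds with probability tending to one. This proves the first claim.

By Jensen's and Hölder's inequalities, the normalized effects also satisfy the moment condition. Fix $A<\infty$ and $\varepsilon\in(0,1/3)$. The set $\{a>0:|a|_\beta+|1/a|_0\le A\}$ is totally bounded in the supremum norm. Hence finitely many of the polynomials contain, for each such $a$, one $\theta$ with $1-2\varepsilon\le\theta/a\le1-\varepsilon$.

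By (7) and (8), $a_i^\circ\hat u_{ik}\to1$ uniformly, in probability. So every account with $a_i^\circ$ in this set eventually receives a template with $\theta_r\hat u_{ik}\ge1-3\varepsilon$ for all $k$. The only exceptions are the $O(n/K)$ accounts that are reserved or fall in dropped groups. The expected proportion of accounts outside the set is $O(1/A)$. The same holds for days.

Thus, apart from a proportion $O_p(1/A)+o_p(1)$ of the cells, every cell is retained and each of its events is kept with probability at least $1-6\varepsilon$. Since $\sum(\#N_{ij})^2=O_p(\nu)$, the exceptional cells contain $\nu[O_p(A^{-1/2})+o_p(1)]$ events, by the Cauchy–Schwarz inequality. The total number of events is $\sum\int a_ib_j+o_p(\nu)$, and $\nu/\sum\int a_ib_j=O_p(1)$ by Jensen's inequality. Let $A\to\infty$ and $\varepsilon\to0$. ∎

**Proof of Theorem 3.** Start from the experiment defining $\mathfrak R_+$, and assign the patterns of block $(r,c)$ to the cells of that block. Thin the pattern in cell $(i,j)$ with retention probability $a_i^0b_j^0/[(1+\varepsilon)^2\theta_r\vartheta_c]\le1$. The result is exactly an array (1) with effects $a_i^0(1+\psi_r)$ and $b_j^0(1+\psi_c')$. These are among the effects allowed in $\mathfrak R$, so $\mathfrak R_+\le\mathfrak R$.

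Conversely, start from the array, and let $\bar b^0$ be the average of the $b_j^0$ over $J_0$. In Step 3, use the unreserved members of the given groups with $n_r>2n_0$ and $m_c>2m_0$, and the templates $(1-4\varepsilon)\theta_r\bar b^0$ and $(1-4\varepsilon)\vartheta_c/\bar b^0$. Since

$$
a_i^\circ\ge(1-\varepsilon)^3\theta_r\bar b^0,\qquad b_j^\circ\ge(1-\varepsilon)^3\vartheta_c/\bar b^0,
$$

requirement (3) and its analogue for days hold with probability tending to one. Discard surplus patterns. By Theorem 2, the output is within $o(1)$ of a mixture of laws from the experiment defining $\mathfrak R_-$, all with the true $H$. Apply a nearly minimax rule for that experiment. ∎

**Proof of Corollary 2.** By Theorem 2, we may assume independent replicates with a baseline $\rho$ that approaches one of finitely many positive polynomials in $|\cdot|_\gamma$. The second factorial moment density is $\rho_2=(\rho\otimes\rho)e^{R_Z}$.

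Put $Q=\lceil N_*^x\rceil$. Both series estimators have uniform bias $O(Q^{-\gamma})=o(N_*^{-1/2})$. The number of pairs of events of one pattern in a grid square has all moments $O(Q^{-2})$, and the number of events in a grid interval has all moments $O(Q^{-1})$. By Rosenthal's inequality and a union bound, the uniform stochastic errors are at most $N_*^{o(1)}QN_*^{-1/2}=o(N_*^{-1/4})$ with probability tending to one.

Let $\phi_k$ be the eigenfunction for $\eta_k$. Linearizing the logarithm and the simple eigenvalue gives

$$
\hat\eta_k-\eta_k=\iint(\hat\rho_2-\rho_2)\frac{\phi_k\otimes\phi_k}{\rho_2}-2\Big(\int\phi_k\Big)\int(\hat\rho-\rho)\frac{\phi_k}\rho+o_p(N_*^{-1/2}).
$$

The projections of the two weight functions converge to them uniformly. The right side is therefore the centered sample mean of $\Psi$, the population version of $\hat\Psi$, plus $o_p(N_*^{-1/2})$.

The variable $\Psi$ has bounded moments. Its variance is bounded away from zero, because its kernel for pairs is nonzero. Lyapunov's theorem gives asymptotic normality. Finally, $\hat\phi_k=\hat R\hat\phi_k/\hat\eta_k$ converges uniformly to $\phi_k$ up to sign, so $\hat\varsigma^2$ is consistent. ∎

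## Appendix E: Proof of Theorem 4

Choose $x\in(0,1)$ with $\beta(1+x)<1/4-x/8$. Put $Q=\lceil\nu^{1+x}\rceil$ and $\varepsilon=\nu^{-1/4+x/8}$. Divide $[0,1]$ into $Q$ equal bins, and let $T$ be the function that is a tent of height one on each bin. Let $\xi=\xi_lT$ on bin $l$, with independent fair signs $\xi_l$. Then $|\varepsilon\xi|_\beta\to0$.

Consider two models in which cell $(i,j)$ has intensity $1+\varepsilon\zeta_{ij}\xi$.

- In model A, $\zeta_{ij}=\zeta_i$ are independent fair signs, $a_i=1+\varepsilon\zeta_i\xi$ and $W\equiv1$.
- In model B, all $\zeta_{ij}$ are independent fair signs, $a_i\equiv1$ and $W_{ij}=1+\varepsilon\zeta_{ij}\xi$.

Suppose that the transformation exists. Let $S_1$ be the sum of $\xi(s)$ over all output points. Let $S_2$ be the sum of $\xi(s)\xi(s')$ over ordered pairs of distinct points in the same output pattern. Apply Chebyshev's inequality given $\xi$ and the baseline $\kappa$. Since $\nu\varepsilon^2\gg\sqrt\nu$,

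$$
S_2-S_1^2/N_*=
\begin{cases}o_p(\nu\varepsilon^2)&\text{in model A},\\[2pt]
N_*\varepsilon^2\big(\int\kappa T^2\big)^2+o_p(\nu\varepsilon^2)&\text{in model B},\end{cases}\tag{14}
$$

where $\int\kappa T^2\ge c_0/3$.

We now evaluate this statistic in a second way. Call $a_i\equiv b_j\equiv W\equiv1$ the null model. Given $\zeta$, the law of the data averaged over $\xi$ has $\chi^2$ divergence

$$
\cosh\big(\nu\varepsilon^2/(3Q)\big)^Q-1\le\exp(\nu^2\varepsilon^4/Q)-1\to0
$$

from the null model. In both A and B, we may thus compute probabilities concerning $(\zeta,\text{data},\text{output})$ as if data and output came from the null model and $\zeta$ were independent of them. Under the null model, the output is asymptotically a mixture of Poisson samples with bounded intensity. So the following hold with probability tending to one, for a constant $C$.

- Each bin contains at most $C$ input events and at most $C$ output points.
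- At most $\nu^{1-x/2}$ bins contain more than one input event.
- Each account has at most $2m$ input events, and there are at most $C\nu$ output points.
- Each output pattern has at most $\log\nu$ points, no two in the same bin.

For an input event $t$, write $\zeta(t)$ for the sign of its cell. Given $(\zeta,\text{data},\text{output})$, the $\xi_l$ are independent, with means

$$
\tanh\Big\{\sum_{t\in\text{bin }l}\operatorname{artanh}[\varepsilon\zeta(t)T(t)]-\frac{\varepsilon}{2Q}\sum_{i,j}\zeta_{ij}\Big\}
=\varepsilon\sum_{t\in\text{bin }l}\zeta(t)T(t)+O(\varepsilon^3+\varepsilon\nu^{-x}).
$$

By the Efron–Stein inequality, the conditional variances of $S_1$ and $S_2$ are $O(\nu\log^2\nu)$.

If the bin of an output point $s$ contains exactly one input event $t$, link $s$ to the cell of $t$, and put $y(s)=T(s)T(t)$ and $\zeta(s)=\zeta(t)$. Otherwise put $y(s)=\zeta(s)=0$. The bins with several input events affect only $O(\nu^{1-x/2})$ output points. Hence

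$$
S_1=\varepsilon\sum_sy(s)\zeta(s)+o_p(\nu\varepsilon),\qquad
S_2=\varepsilon^2\sum_{\text{pairs}}y(s)y(s')\zeta(s)\zeta(s')+o_p(\nu\varepsilon^2).
$$

At most $O(m)$ output points are linked to any one account. Over the randomness of $\zeta$, both sums therefore have variance $O(\nu m\log^2\nu)=o(\nu^2)$. The first has mean zero. The mean of the second is the sum of $y(s)y(s')$ over pairs linked to the same account in model A, and over pairs linked to the same cell in model B. Call these $G_A$ and $G_B$. It follows that

$$
S_2-S_1^2/N_*=\varepsilon^2G+o_p(\nu\varepsilon^2),
$$

with $G=G_A$ in model A and $G=G_B$ in model B.

Both $G_A$ and $G_B$ are functions of the data and output, whose joint law is asymptotically the same in the two models. By (14), $G_A=o_p(\nu)$, while $G_B\ge c_0^3\nu/10$ with probability tending to one. This contradicts $G_A\ge G_B$. ∎
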